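\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Cf}{\mathsf{C}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\title{A short proof of metastability for the multi-parameters\\ Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bruno Dinis and Pedro Pinto that bounds the metastability of the multi-parameters proximal point algorithm under the hypotheses of Wang and Cui. The iterates are compared with a resolvent of the anchor point through one recursive inequality, in which the residuals cancel. One use of the pigeonhole principle then finishes the proof. No projection argument, discussion by cases or prior result on asymptotic regularity is needed. The resulting bound is at most that of Dinis and Pinto and depends on fewer data.
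\end{abstract}

\section{Introduction}

This paper gives a new proof of the main theorem of Bruno Dinis and Pedro Pinto in \cite{DP}, a quantitative form of the strong convergence of a proximal point algorithm in Hilbert spaces.

The \emph{proximal point algorithm} looks for a zero of a maximal monotone operator by iterating its resolvents $J_{c_n}$. It converges weakly \cite{Roc}, but not always strongly \cite{Gul}. Shoji Kamimura and Wataru Takahashi \cite{KT} and Hong-Kun Xu \cite{Xu} obtained strong convergence by pulling each iterate towards an anchor point $u$, as in Halpern's iteration \cite{Hal}. Yonghong Yao and Muhammad Aslam Noor \cite{YN} added a further weight, which gives the \emph{multi-parameters proximal point algorithm}
\begin{equation}\label{mPPA}\tag{\textsf{mPPA}}
z_{n+1}=\lambda_nu+\gamma_nz_n+\delta_nJ_{c_n}(z_n)+e_n .
\end{equation}
Fenghui Wang and Huanhuan Cui \cite{WC} proved that \eqref{mPPA} converges strongly under conditions that place no restriction on the variation of the parameters.

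By analysing that proof, Dinis and Pinto \cite[Theorem~3.5]{DP} obtained an explicit functional $\mu$ such that, for all $k\in\N$ and all monotone $f:\N\to\N$,
\begin{equation}\label{goal}
\exists n\leq\mu(k,f)\,\exists z\in B_D\,\forall i\in[n,f(n)]\left(\norm{y_i-z}^2\leq\frac1{k+1}\right).
\end{equation}
Here $(y_n)$ is the iteration without the errors $e_n$, and $B_D$ is a ball around a zero of the operator. Their bounds on the metastability, in the sense of Terence Tao \cite{Tao}, of $(z_n)$ and of its asymptotic regularity are consequences of \eqref{goal}.

The closest other results concern the case $\gamma_n\equiv0$. Ulrich Kohlenbach \cite{K20} and Andrei Sipo\c{s} \cite{Sip} treat it in Banach spaces and in CAT(0) spaces, respectively. They start from a proof of Aoyama and Toyoda \cite{AT} which, like that of Wang and Cui, rests on a lemma of Maing\'e \cite[Lemma~3.1]{Mai}. Their bounds, like $\mu$, involve positive lower bounds for the $\lambda_n$. The analyses in \cite{LP,Pin} require additional conditions on the parameters. For a single nonexpansive mapping, Nicoleta Dumitru and Lauren\c{t}iu Leu\c{s}tean \cite{DL} recently bounded the metastability of an iteration with three weights, taking a rate of asymptotic regularity as input.

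Our proof follows the real numbers $\norm{u-J_t(u)}^2$. The point $J_{c_i}(y_i)$ can be closer to $u$ than $J_t(u)$ is, but only by an amount controlled by the squared residual $\norm{y_i-J_{c_i}(y_i)}^2$. In the recursion for $\norm{y_i-z}^2$ this loss has weight at most $\lambda_i$, while the resolvent step gains the same squared residual with weight $\delta_i$. For small $\lambda_i$ the gain covers the loss, so we never have to show that the residual is small. We obtain \eqref{goal} with a bound $\Omega\leq\mu$ that iterates one function $D^2(k+1)$ times. In comparison, $\mu$ iterates $4096D^4(k+1)^4$ times a function that is itself defined by iteration.

Several ingredients are known. The curve $t\mapsto J_t(u)$ is the analogue of Browder's approximating curve \cite{Bro}. Replacing the metric projection by the distances from $u$ to such a curve goes back to Halpern \cite{Hal}, and was made quantitative by Kohlenbach \cite[Theorem~4.2]{K11}. Comparing the iterates with a point far along the curve is the strategy of Kohlenbach and Leu\c{s}tean \cite{KL}, also followed in \cite{K20,Sip,DL}. The lemmas of Section~\ref{prelim} are standard. Our contribution is the cancellation in Lemma~\ref{key}, which allows us to work with these distances alone.

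Section~\ref{prelim} proves the elementary facts that we need and outlines the argument of \cite{DP}. Section~\ref{analysis} contains the theorem, its consequences for \eqref{mPPA} and its proof. In Section~\ref{final} we recover the theorem of Wang and Cui and discuss the hypotheses.

\section{Preliminaries}\label{prelim}

\subsection{Background on monotone operators}

Let $H$ be a real Hilbert space and $\A:H\to2^H$ a maximal monotone operator whose set of zeros $S:=\A^{-1}(0)$ is nonempty. For $t>0$, the resolvent $J_t:=(I+t\A)^{-1}$ is a nonexpansive mapping defined on all of $H$ (see \cite{BC}). By its definition,
\begin{equation}\label{graph}
\frac{x-J_t(x)}{t}\in\A(J_t(x))\qquad\text{for all }x\in H.
\end{equation}

\begin{lemma}\label{res}
Let $t>0$, $x,w\in H$ and $a\in\A(w)$. Then
\begin{enumerate}[$(i)$]
\item $\norm{J_t(x)-w}^2+\norm{x-J_t(x)}^2\leq\norm{x-w}^2+2t\norm{a}\norm{J_t(x)-w}$,
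\item $\norm{x-J_t(x)}^2\leq\norm{x-w}^2+t^2\norm{a}^2$.
\end{enumerate}
In particular, if $q\in S$, then $\norm{J_t(x)-q}$ and $\norm{x-J_t(x)}$ are both at most $\norm{x-q}$.
\end{lemma}

\begin{proof}
By \eqref{graph} and monotonicity,
\[
\langle x-J_t(x),J_t(x)-w\rangle\geq t\langle a,J_t(x)-w\rangle\geq-t\norm a\norm{J_t(x)-w}.
\]
Expanding $\norm{(x-J_t(x))+(J_t(x)-w)}^2$ gives $(i)$. Part $(ii)$ follows because the last term of $(i)$ is at most $t^2\norm a^2+\norm{J_t(x)-w}^2$. For the final claim, take $w=q$ and $a=0$ in $(i)$.
\end{proof}

\begin{lemma}\label{conv}
Let $\lambda,\delta>0$ and $\gamma\geq0$ have sum $1$. Then, for all $x,y,w\in H$,
\[
\norm{\lambda x+\gamma y+\delta w}^2\leq\lambda\norm x^2+\gamma\norm y^2+\delta\norm w^2-\frac{\lambda\delta}{\lambda+\delta}\norm{x-w}^2 .
\]
\end{lemma}

\begin{proof}
Put $v:=(\lambda x+\delta w)/(\lambda+\delta)$. By convexity the left side is at most $\gamma\norm y^2+(\lambda+\delta)\norm v^2$. Expanding the squares shows that this equals the right side.
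\end{proof}

In \eqref{mPPA} we take $u,z_0,e_n\in H$, $c_n>0$, and weights $\lambda_n,\delta_n\in(0,1)$, $\gamma_n\in[0,1)$ with $\lambda_n+\gamma_n+\delta_n=1$. The \emph{exact} iteration is
\[
y_0=z_0,\qquad y_{n+1}=\lambda_nu+\gamma_ny_n+\delta_nJ_{c_n}(y_n).
\]
We state the qualitative result behind \eqref{goal}. It will be a consequence of our proof.

\begin{theorem}[{\cite[Theorem~1]{WC}}]\label{thmWC}
Suppose that $\lambda_n\to0$, $\sum\lambda_n=\infty$, $\liminf c_n>0$ and $\liminf\delta_n>0$. If $\sum\norm{e_n}<\infty$ or $\norm{e_n}/\lambda_n\to0$, then $(z_n)$ converges strongly to the point of $S$ nearest to $u$.
\end{theorem}

\subsection{A quantitative lemma}

A function $f:\N\to\N$ is called \emph{monotone} if it is nondecreasing, and $f^{(j)}$ denotes its $j$-th iterate. The following is a familiar quantitative form of a lemma of Xu \cite{Xu} (cf.\ \cite{KL,LP}).

\begin{lemma}\label{xu}
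Let $(\lambda_i)\subset[0,1]$ and $L:\N\to\N$ satisfy $\sum_{i=1}^{L(k)}\lambda_i\geq k$ for all $k\in\N$. Let $(s_i)\subset[0,b]$, $(v_i)\subset[0,\infty)$, $r\geq0$ and $i_0\in\N$ be such that
\[
\forall i>i_0\,\bigl(s_{i+1}\leq(1-\lambda_i)s_i+\lambda_ir+v_i\bigr).
\]
Then, for every $K\geq1$,
\[
\forall i>L(i_0+\lceil\ln K\rceil)\left(s_i\leq\frac bK+r+\sum_{j=i_0+1}^{i-1}v_j\right).
\]
\end{lemma}

\begin{proof}
Induction on $i>i_0$ gives $s_i\leq b\prod_{j=i_0+1}^{i-1}(1-\lambda_j)+r+\sum_{j=i_0+1}^{i-1}v_j$. If $i>L(i_0+\lceil\ln K\rceil)$, then $\sum_{j=1}^{i-1}\lambda_j\geq i_0+\ln K$. As $\lambda_j\leq1$, this forces $i>i_0$ and $\sum_{j=i_0+1}^{i-1}\lambda_j\geq\ln K$. Since $1-\lambda_j\leq e^{-\lambda_j}$, the product is then at most $1/K$.
\end{proof}

\subsection{The proof by Dinis and Pinto}

To show what is being simplified, we list the steps that lead to \eqref{goal} in \cite{DP}. As in that paper, we write $s_i^z:=\norm{y_i-z}^2$.
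\begin{enumerate}[$1)$]
\item A quantitative projection argument, quoted from \cite{Pin}, provides an almost fixed point $z$ of a resolvent such that $\langle u-z,y-z\rangle$ is almost nonpositive at all sufficiently good almost fixed points $y$.
\item Two inequalities for $(s_i^z)$ are derived. One involves $\langle u-z,y_{i+1}-z\rangle$ and the other involves the residual $\norm{y_i-J_{c_i}(y_i)}$.
\item If $(s_i^z)$ decreases on a long interval, a second metastability argument finds a subinterval where the residuals are small. Step 1 and Xu's lemma are applied there.
\item Otherwise, a finitary form of Maing\'e's lemma selects the last index at which $(s_i^z)$ increases. The residual is small at that index, so step 1 applies. This case divides by $\lambda_i$ and therefore needs a lower bound for it.
\item The point $z$ is chosen accurately enough to serve in both cases.
\end{enumerate}
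Below, Lemma~\ref{key} replaces step 2 and an averaging of real numbers replaces step 1. Of steps 3--5, only the application of Xu's lemma remains.

\section{Quantitative analysis}\label{analysis}

The conditions of \cite{DP}, with the numbering used there, concern an integer $c\geq1$ and monotone functions $h:\N\to\N\setminus\{0\}$ and $\ell,L,E:\N\to\N$. They require, for all $k,n\in\N$:
\begin{enumerate}
\item[$(Q_1)$] $\lambda_n\geq 1/h(n)$;
\item[$(Q_2)$] $\lambda_n\leq 1/(k+1)$ if $n\geq\ell(k)$;
\item[$(Q_3)$] $\sum_{i=1}^{L(k)}\lambda_i\geq k$;
\item[$(Q_4)$] $\min\{c_n,\delta_n^2\}\geq1/c$;
\item[$(Q_{5a})$] $\sum_{i=E(k)+1}^{E(k)+n}\norm{e_i}\leq1/(k+1)$;
\item[$(Q_{5b})$] $\norm{e_n}/\lambda_n\leq1/(k+1)$ if $n\geq E(k)$.
\end{enumerate}
From now on we assume $(Q_2)$--$(Q_4)$. Condition $(Q_1)$ is never used, and the last two conditions serve only to pass from $(y_n)$ to $(z_n)$. We fix $p\in S$, an integer $D\geq1$ and a function $\Cf:\N\to\N$ with
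\[
D\geq\max\{2\norm{u-p},\norm{z_0-p}\}\qquad\text{and}\qquad c_n\leq\Cf(n)\ \text{ for all }n\in\N.
\]
In particular, $\Cf(n)\geq1$. We put $B_D:=\{x\in H:\norm{x-p}\leq D\}$.

\begin{definition}\label{def}
Given $k\in\N$ and $f:\N\to\N$, we define
\begin{align*}
N(m)&:=L\bigl(\ell(cD^2m^2)+\lceil\ln(12D^2(k+1))\rceil\bigr)+1,\\
G(m)&:=8cD(k+1)\sum_{i=0}^{f(N(m))}\Cf(i),\\
\Omega(k,f)&:=N\bigl(G^{(D^2(k+1))}(k+1)\bigr).
\end{align*}
\end{definition}

\begin{theorem}\label{main}
Let $k\in\N$ and let $f:\N\to\N$ be monotone.
\begin{enumerate}[$(i)$]
\item There are $n\leq\Omega(k,f)$ and $z\in B_D$, of the form $z=J_t(u)$ with $t>0$, such that
\[
\forall i\in[n,f(n)]\left(s_i^z\leq\frac1{k+1}\right).
\]
\item If $\Cf$ is monotone, then $\Omega(k,f)\leq\mu(k,f)$, where $\mu$ is the bound of \cite[Theorem~3.5]{DP}, recalled in Subsection~\ref{comparison}. Hence \eqref{goal} holds.
\end{enumerate}
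\end{theorem}

The monotonicity of $\Cf$ is a tacit hypothesis of \cite[Theorem~3.5]{DP}. It is stated in Lemma~3.14 of that paper, on which their proof relies, and we show in Section~\ref{final} that \eqref{goal} can fail without it. Part $(i)$ does not require it.

Before proving the theorem we derive its consequences for \eqref{mPPA}, by the same reduction as in \cite{WC,DP}.

\begin{lemma}\label{errors}
Assume $(Q_{5a})$ or $(Q_{5b})$, and let $b\in\N$ satisfy $b\geq1+\sum_{i=0}^{E(0)}\norm{e_i}$. Then
\[
\forall k\in\N\,\forall i\geq\Theta(k)\left(\norm{z_i-y_i}\leq\frac1{k+1}\right),
\]
where $\Theta(k):=L\bigl(E(2k+1)+\lceil\ln(2b(k+1))\rceil\bigr)+1$.
\end{lemma}

\begin{proof}
Put $s_i:=\norm{z_i-y_i}$. Then $s_0=0$ and, by nonexpansiveness, $s_{i+1}\leq(1-\lambda_i)s_i+\norm{e_i}$. Under $(Q_{5a})$ we get $s_i\leq\sum_{j<i}\norm{e_j}\leq b$ for all $i$. Under $(Q_{5b})$ the same holds for $i\leq E(0)$, and from then on $\norm{e_i}\leq\lambda_i\leq\lambda_ib$ preserves the bound $s_i\leq b$. Apply Lemma~\ref{xu} with $i_0=E(2k+1)$ and $K=2b(k+1)$. Under $(Q_{5a})$ take $r=0$ and $v_i=\norm{e_i}$, and under $(Q_{5b})$ take $r=\frac1{2(k+1)}$ and $v_i=0$.
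\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Lemma~\ref{errors}, let $k\in\N$ and let $f:\N\to\N$ be monotone. Put $K:=5c(k+1)$, $n_0:=\max\{\Theta(K),\ell(2DK)\}$ and $g(m):=f(\max\{m,n_0\})+1$. Then there is $n\leq\max\{n_0,\Omega(K^2,g)\}$ such that
\[
\forall i,j\in[n,f(n)]\left(\norm{z_i-z_j}\leq\frac1{k+1}\ \wedge\ \norm{J_{c_i}(z_i)-z_i}\leq\frac1{k+1}\right),
\]
and the same holds with $(y_i)$ in place of $(z_i)$.
\end{corollary}

\begin{proof}
Theorem~\ref{main} gives $n_1\leq\Omega(K^2,g)$ and $z$ with $\norm{y_i-z}\leq1/K$ on $[n_1,g(n_1)]$. For $n:=\max\{n_0,n_1\}$ this interval contains $[n,f(n)+1]$. Let $i,j\in[n,f(n)]$. Then $\norm{y_i-y_j}$ and $\norm{y_{i+1}-y_i}$ are at most $2/K$. Since $u,y_i\in B_D$ (see Subsection~\ref{ineq}), we also have $\lambda_i\norm{u-y_i}\leq1/K$. Hence the identity
\begin{equation}\label{residual}
\delta_i\bigl(J_{c_i}(y_i)-y_i\bigr)=y_{i+1}-y_i-\lambda_i(u-y_i)
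\end{equation}
and $\delta_i\geq1/c$ yield $\norm{J_{c_i}(y_i)-y_i}\leq3c/K$. By Lemma~\ref{errors} and nonexpansiveness, $\norm{z_i-z_j}\leq4/K$ and $\norm{J_{c_i}(z_i)-z_i}\leq(3c+2)/K$. All these bounds are at most $1/(k+1)$.
\end{proof}

The rest of the section proves Theorem~\ref{main}.

\subsection{The main inequality}\label{ineq}

For each integer $m\geq1$ put
\[
x_m:=J_{Dm/c}(u)\qquad\text{and}\qquad d_m:=\norm{u-x_m}^2 .
\]
The last claim of Lemma~\ref{res} shows that
\begin{equation}\label{bounds}
\norm{x_m-p}\leq D/2\qquad\text{and}\qquad 0\leq d_m\leq D^2/4 .
\end{equation}
It also shows that every resolvent maps $B_D$ into itself. This ball is convex and contains $u$ and $y_0$, so it contains all the points $y_i$ and $J_{c_i}(y_i)$.

\begin{lemma}\label{key}
Let $m,M\geq1$ be integers and $z:=x_M$. For all $i\geq\ell(cD^2m^2)$,
\[
s_{i+1}^z\leq(1-\lambda_i)s_i^z+\lambda_i\left(d_M-d_m+\frac1{4m^2}\right)+\frac{2cD}{M}\,c_i .
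\]
\end{lemma}

\begin{proof}
Put $w:=J_{c_i}(y_i)$ and $\theta:=\lambda_i/(\lambda_i+\delta_i)$. By $(Q_4)$ and $(Q_2)$ we have $\theta\leq c\lambda_i\leq1/(Dm)^2$. Lemma~\ref{conv}, applied to $u-z$, $y_i-z$ and $w-z$, gives
\begin{equation}\label{one}
s_{i+1}^z\leq\lambda_id_M+\gamma_is_i^z+\delta_i\left(\norm{w-z}^2-\theta\norm{u-w}^2\right).
\end{equation}
By \eqref{graph} and \eqref{bounds}, $\A(z)$ contains the vector $\frac{c}{DM}(u-z)$, of norm at most $\frac{c}{2M}$. Since $\norm{w-z}\leq2D$, Lemma~\ref{res}$(i)$ with $x=y_i$ and $t=c_i$ gives
\begin{equation}\label{two}
\norm{w-z}^2\leq s_i^z-\norm{y_i-w}^2+\frac{2cD}{M}\,c_i .
\end{equation}
Likewise, $\A(w)$ contains the vector $(y_i-w)/c_i$, of norm at most $c\norm{y_i-w}$. Lemma~\ref{res}$(ii)$ with $x=u$ and $t=Dm/c$ gives $d_m\leq\norm{u-w}^2+(Dm)^2\norm{y_i-w}^2$. Multiplying by $\theta$, we get
\begin{equation}\label{three}
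-\theta\norm{u-w}^2\leq-\theta d_m+\norm{y_i-w}^2 .
\end{equation}
When \eqref{two} and \eqref{three} are added, the residual cancels. We insert the sum in \eqref{one} and use $\delta_i\theta=\lambda_i(1-\theta)$ and $\delta_i\leq1$ to obtain
\[
s_{i+1}^z\leq(1-\lambda_i)s_i^z+\lambda_i(d_M-d_m+\theta d_m)+\frac{2cD}{M}\,c_i .
\]
Finally, $\theta d_m\leq1/(4m^2)$ by \eqref{bounds}.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{main}$(i)$]
Put $\varepsilon:=\frac1{4(k+1)}$, $R:=D^2(k+1)$ and $m_j:=G^{(j)}(k+1)$. The functions $N$ and $G$ are monotone and all values of $G$ are at least $k+1$, so $k+1=m_0\leq m_1\leq\cdots$. By \eqref{bounds},
\[
\sum_{j<R}\bigl(d_{m_{j+1}}-d_{m_j}\bigr)=d_{m_R}-d_{m_0}\leq\frac{D^2}4=R\varepsilon .
\]
So there is $m\in\{m_0,\dots,m_{R-1}\}$ such that $M:=G(m)$ satisfies $d_M-d_m\leq\varepsilon$. Take $z:=x_M\in B_D$ and $n:=N(m)\leq N(m_R)=\Omega(k,f)$.

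Since $1/(4m^2)\leq\varepsilon$, Lemma~\ref{key} gives
\[
\forall i\geq\ell(cD^2m^2)\left(s_{i+1}^z\leq(1-\lambda_i)s_i^z+2\varepsilon\lambda_i+\frac{2cD}{M}\,\Cf(i)\right).
\]
Moreover, $s_i^z\leq(D+D/2)^2\leq3D^2$ for all $i$. We apply Lemma~\ref{xu} with $i_0=\ell(cD^2m^2)$, $b=3D^2$ and $K=12D^2(k+1)$. For $i\in[n,f(n)]$ it yields
\[
s_i^z\leq\varepsilon+2\varepsilon+\frac{2cD}{G(m)}\sum_{j=0}^{f(n)}\Cf(j)=4\varepsilon=\frac1{k+1}.\qedhere
\]
\end{proof}

\subsection{Comparison of the bounds}\label{comparison}

It remains to compare two formulas. With $k$ and $f$ fixed, Definitions~3.2 and~3.3, Proposition~3.16 and Theorem~3.5 of \cite{DP} unfold to
\[
\mu(k,f)=\max\{\overline\sigma(\phi(\beta)),\Phi(\beta)\},\qquad
\beta=24D\bigl(W^{(R')}(0)+1\bigr)^2,\qquad R'=4096D^4(k+1)^4,
\]
where
\begin{align*}
\overline\sigma(m)&=L\bigl(m+\lceil\ln(12D^2(k+1))\rceil\bigr)+1,\qquad \widetilde f(m)=f(\overline\sigma(m)),\\
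r_1(m)&=12c(m+1)^2-1,\qquad r_2(m)=\max\{2(m+1),128D(k+1)^2\},\\
r_3(m)&=\ell\bigl(\max\{96cD^2(m+1)^2-1,\ 256D^2(k+1)^2-1,\ 16cD^2r_2(m)^2\}\bigr),\\
\phi(m)&=\max\bigl\{r_3(m),\ (\widetilde f+2)^{(4D^2(r_1(m)+1))}(r_3(m))\bigr\},\\
\Phi(m)&=\widetilde f(\phi(m))+2,\qquad r_4(m)=3(k+1)(\Phi(m)-1),\\
\xi(m)&=c\bigl(1+(6D+1)\max\{16h(f(m))(k+1)^2,\ 4c\,r_2(m)^2\}\bigr)\Cf(f(m))-1,\\
\Xi(m)&=\max\bigl\{2c(6D+1)\max\{r_1(m),r_4(m)\}\,\Cf(\Phi(m))-1,\ \xi(\Phi(m))\bigr\},\\
W(m)&=\max\{\Xi(24D(m+1)^2),\ 24D(m+1)^2\}.
\end{align*}

\begin{proof}[Proof of Theorem~\ref{main}$(ii)$]
For all $m\in\N$ we have $\phi(m)\geq r_3(m)\geq\ell(cD^2m^2)$. Hence $\overline\sigma(\phi(m))\geq N(m)$ and $\Phi(m)\geq f(N(m))+2$. As $\Cf$ is monotone,
\[
G(m)\leq8cD(k+1)(\Phi(m)-1)\,\Cf(\Phi(m))\leq3cD\,r_4(m)\,\Cf(\Phi(m))\leq\Xi(m).
\]
Since $G$ is monotone, it follows that $G\leq W$, and then that $G^{(j)}(0)\leq W^{(j)}(0)$ for all $j$. Using $G(0)\geq k+1$ and $R'>R$, we get $\beta\geq G^{(R')}(0)\geq m_{R'-1}\geq m_R$. Therefore
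\[
\mu(k,f)\geq\overline\sigma(\phi(\beta))\geq N(\beta)\geq N(m_R)=\Omega(k,f).\qedhere
\]
\end{proof}

\section{Final remarks}\label{final}

Theorem~\ref{thmWC} follows from our results. Its hypotheses guarantee that suitable $c,\ell,L,E$ and $\Cf$ exist. Since Theorem~\ref{main}$(i)$ holds for all $k$ and all monotone $f$, the sequence $(y_i)$ is Cauchy. Let $\widetilde y$ be its limit, which by Lemma~\ref{errors} is also the limit of $(z_i)$. By \eqref{residual}, $J_{c_i}(y_i)-y_i\to0$. As $c_i\geq1/c$ and the graph of $\A$ is closed, \eqref{graph} gives $\widetilde y\in S$. Taking $f(n)=n+j$ with $j$ and $k$ large, we find points $J_t(u)$ arbitrarily close to $\widetilde y$. By Lemma~\ref{res}, each of them satisfies $\norm{u-J_t(u)}\leq\norm{u-q}$ for all $q\in S$. So $\widetilde y$ is the point of $S$ nearest to $u$.

The bound $\Omega$ does not depend on $h$. The dependence on $\Cf$, however, cannot be removed. Take $H=\mathbb R$, $u=1$, $z_0=p=0$, $\gamma_i=e_i=0$ and $\lambda_i=1/(i+2)$. For an integer $a\geq1$, let $\A(x)=x/a$, and let $c_i=a^2$ if $i+1\in\{2,4,8,\dots\}$ and $c_i=1$ otherwise. We may use $c=4$, $D=2$ and functions $h,\ell,L,E$ independent of $a$. As $a\to\infty$, the resolvent $J_{c_i}(x)=x/(1+c_i/a)$ tends to $0$ at the former indices and to $x$ at the others. By induction on $i$,
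\[
\lim_{a\to\infty}y_i=1-\frac{2^j}{i+1}\qquad\text{for }2^j\leq i<2^{j+1}.
\]
Every interval $[n,2n+4]$ contains $2^j-1$ and $2^j$ for some $j\geq2$, and the limits at these two indices differ by $\frac12-\frac1{2^j+1}>\frac14$. Hence, for $k=63$ and $f(n)=2n+4$, no bound on $n$ in Theorem~\ref{main}$(i)$ is valid for all $a$.

The same example shows why $\Cf$ must be understood to be monotone in \eqref{goal}. For this $f$, all values of $f$ and $\Phi$ are even, so $\mu(k,f)$ evaluates $\Cf$ only at even arguments. With the non-monotone choice $\Cf(i)=c_i$ it would therefore be independent of $a$.

\end{document}
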